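\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PoC}{\mathbf{PoC}}
\newcommand{\CD}{\mathbf{CD}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\begin{frontmatter}

\title{The Exact Worst-Case Price of Cognition in Two-Terminal Networks with a Common Damage Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bagdasaryan, Kalampakas and Saburov modelled synaptic damage by a nonatomic congestion game and called its price of anarchy \textit{the price of cognition}. The price is $1$ on parallel links that obey one damage law and differ only in strength. We determine what replaces this fact in other networks. Let link $e$ have damage $t_e\ell(x_e/p_e)$, where $\ell$ is continuous and nondecreasing and $z\ell(z)$ is convex. For every directed network with one source, one target and given lengths $t_e$, the supremum of the price over all laws $\ell$ and strengths $p_e$ equals a combinatorial quantity, \textit{the staircase number}. For unit lengths and $n$ vertices it is at most $n-1$. When the links have arbitrary continuous nondecreasing damage functions, the same number is the best bound on the ratio between the price of the network and the largest price of its cuts. With a common law and unit lengths, two source--target pairs already allow an exponential price, and the worst price over all congestion games with $m$ links is $m^{(1/2+o(1))m}$. Finally, for convex, strictly increasing, continuously differentiable laws vanishing at zero, we solve the version of Dafermos's problem in which the price must be $1$ for all strengths and demands.
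\end{abstract}

\begin{highlights}
\item Under a common damage law, the worst price of each two-terminal network is exactly its staircase number;
\item For arbitrary damage functions, this number compares a two-terminal network with the parallel networks formed by its cuts;
\item Under a common law and unit lengths, the worst price on $m$ links with arbitrary routes is $m^{(1/2+o(1))m}$;
\item For the class of laws used in the original model, we classify the congestion games whose price is $1$ for all strengths and demands.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Neurons communicate through chemical synapses, and toxic peptides are thought to impair these synapses in the course of Alzheimer's disease. Bagdasaryan, Kalampakas and Saburov \cite{BKS} proposed an abstract model of this process. One unit of a toxic substance is distributed over the parallel synaptic links between two neurons, and each link suffers a damage that grows with its load. Wardrop's two principles then define an \textit{equilibrium} and an \textit{optimum}. The ratio of their cumulative damages is \textit{the price of cognition}.

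The analysis in \cite{BKS} rests on one family of networks. If link $e$ has damage $\ell(x_e/p_e)$, with the same convex increasing function $\ell$ on every link, then the equilibrium is optimal. We think of $\ell$ as the \textit{law} of the tissue and of $p_e$ as the \textit{strength} of a synapse. The conclusion requires no knowledge of either. It does, however, concern only two neurons. Signals usually pass through many neurons, along routes that branch and merge. This raises the question studied here: \textit{if all links obey one unknown law, how large can the price be in a given network?} The question also belongs to transportation theory, where travel time is usually modelled as $t_e\ell(x_e/p_e)$, with a free-flow time $t_e$, a capacity $p_e$ and a single volume--delay function $\ell$.

Our main result, Theorem~\ref{main}, answers the question exactly for every directed network with one source and one target, assuming that $z\ell(z)$ is convex. The answer is a combinatorial quantity that we call \textit{the staircase number}. The upper bound follows from a comparison principle that needs neither convexity nor a common law: \textit{the price of such a network is at most its staircase number times the largest price of a parallel network formed by one of its cuts}.

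Two further theorems describe the limits of this phenomenon. Theorem~\ref{many} keeps the common law and allows several sources and targets. For unit lengths, the worst price is linear in the number of vertices with one source, can be exponential with two, and is $m^{(1/2+o(1))m}$ for arbitrary systems of routes on $m$ links. Theorem~\ref{dafermos} lets every link have its own law from the class used in \cite{BKS}, and determines when the price is $1$ for all strengths and demands.

\section{The Price of Cognition in General Networks}

Let $E$ be a set of $m$ links. A \textit{route system} consists of finitely many populations. Each has a nonempty family of \textit{routes}, which are nonempty subsets of $E$. The populations have nonnegative demands, not all zero. Splitting every demand among the corresponding routes produces a vector of link loads $\x=(x_e)_{e\in E}$, called a \textit{distribution}.

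Link $e$ has a \textit{length} $t_e>0$ and a \textit{damage function} $\ell_e:[0,\infty)\to[0,\infty)$, which is continuous, nondecreasing, and positive on $(0,\infty)$. The damage on the link is $t_e\ell_e(x_e)$, and the damage on a route is the sum over its links. We write $t(A)=\sum_{e\in A}t_e$, and similarly for other vectors. A distribution is an \textit{equilibrium} if it arises from a splitting in which every population uses only its routes of least damage. The \textit{cumulative damage} and \textit{the price of cognition} are
$$
\CD(\x)=\sum_{e\in E}t_ex_e\ell_e(x_e),\qquad
\PoC=\frac{\CD(\x^{(\mathbf{ne})})}{\min_{\y}\CD(\y)},
$$
where $\x^{(\mathbf{ne})}$ is an equilibrium. Thus $\PoC$ is the usual price of anarchy.

We use the following classical facts (see \cite{BMW,DS,RT}). The equilibria are the minimizers of the potential $B(\x)=\sum_et_e\int_0^{x_e}\ell_e(u)\,du$, and they all have the same cumulative damage. If the functions $u\ell_e(u)$ are convex and continuously differentiable, then the minimizers of $\CD$ are the equilibria for the \textit{marginal damages} $t_e(u\ell_e(u))'$.

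\begin{definition}[Common Law]
A \textit{law} is a damage function $\ell$ such that $F(z)=z\ell(z)$ is convex. It is \textit{standard} if it is convex, strictly increasing and continuously differentiable, with $\ell(0)=0$. The links have a \textit{common law} if $\ell_e(u)=\ell(u/p_e)$ for one law $\ell$ and some \textit{strengths} $p_e\in(0,\infty)$.
\end{definition}

The standard laws are those of \cite{BKS}. Let us recall why parallel links of unit length with a common law have price $1$. For unit demand, $x_e=p_e/p(E)$ is an equilibrium, and Jensen's inequality gives
\begin{equation}\label{jensen}
\CD(\y)=\sum_ep_eF\Big(\frac{y_e}{p_e}\Big)\geq p(E)\,F\Big(\frac1{p(E)}\Big)=\CD(\x).
\end{equation}

Most known bounds fix a class of functions and maximize over networks. Roughgarden and Tardos \cite{RT} obtained $4/3$ for affine functions and showed that unrestricted functions give an unbounded price on two links. Roughgarden \cite{R03} proved, under mild assumptions on the class, that very simple networks are the worst ones. Benita et al.\ \cite{Benita} treated classes of functions vanishing at zero, and showed that topology matters when free-flow route lengths are restricted. For the dependence on demand, see \cite{CCMS,CDS}. We fix the network and maximize over laws. The bounds for general networks just mentioned are not uniform in the law, so they do not show that our supremum is finite.

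Bounds in terms of the graph are known in other settings. The worst price on $m$ parallel M/M/1 queues is $m$ (see \cite{WS,HR}). If the objective is the maximum route latency, the worst price is $n-1$ for one commodity on $n$ vertices \cite{R04}, and can be exponential for two commodities \cite{LRTW}. Paths with forward and backward links, which are central below, were used in \cite{LRTW} to bound Braess's paradox and in \cite{LNS} to bound the price of risk aversion.

\section{Staircases in Two-Terminal Networks}

A \textit{two-terminal network} $G$ is a loopless directed multigraph $(V,E)$ with given lengths, a source $s$, and a target $r\neq s$ reachable from $s$. There is one population. Its demand is $1$ and its routes are the directed $s$--$r$ paths. A network is \textit{two-way} if every link has an oppositely directed twin of the same length.

A \textit{unit flow} is a nonnegative vector on $E$ with net outflow $1$ at $s$, $-1$ at $r$, and $0$ elsewhere. Removing the flow on directed cycles turns it into a distribution. An \textit{undirected path} or \textit{cycle} is a simple path or cycle that may traverse links in either direction. For a path $Q$, the vector $\chi_Q$ is $1$ on links traversed forward, $-1$ on links traversed backward, and $0$ elsewhere.

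\begin{definition}[Staircase]
A \textit{staircase} of height $k\geq1$ consists of:
\begin{description}
\item[$(a)$] the support $H\subset E$ of a unit flow;
\item[$(b)$] a height function $h:V\to\{0,\dots,k\}$, with $h(s)=0$ and $h(r)=k$, that does not decrease along any link of $H$;
\item[$(c)$] an undirected $s$--$r$ path $Q$ in $H$ along which $h$ changes only across $k$ links $q_1,\dots,q_k$, where $q_j$ is directed from height $j-1$ to height $j$;
\item[$(d)$] a link $e\in H$ directed from height $0$ to height $k$.
\end{description}
The \textit{staircase number} $\beta(G)$ is the maximum of $(t_{q_1}+\dots+t_{q_k})/t_e$ over all staircases in $G$.
\end{definition}

Any route gives a staircase with $k=1$ and $e=q_1$, so $\beta(G)\geq1$.

A \textit{detour} of an undirected $s$--$r$ path $P$ is an undirected path $D$ that joins two distinct vertices of $P$ and has no other vertex on $P$. It \textit{bypasses} the links of $P$ between its ends. We allow $D$ to be a single link of $P$.

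A \textit{cut} is the set $\delta(S)$ of links leaving a set $S\subset V$ with $s\in S$ and $r\notin S$. Let $\PoC(\delta(S))$ be the price of the parallel network with unit demand, unit lengths and damage functions $\ell_e$, $e\in\delta(S)$.

We can now state our main result.

\begin{theorem}\label{main}
Let $G$ be a two-terminal network with $n$ vertices.
\begin{description}
\item[$(i)$] For arbitrary damage functions, $\PoC\leq\beta(G)\cdot\max_S\PoC(\delta(S))$.
\item[$(ii)$] The supremum of $\PoC$ over all common laws and all strengths equals $\beta(G)$. The laws $z+z^d$, $d\in\mathbb N$, suffice to approach it. In particular, the factor in $(i)$ is optimal for every $G$.
\item[$(iii)$] One has $\beta(G)\leq\max t(D)/t_e$, where $D$ ranges over the detours of undirected $s$--$r$ paths and $e$ over the links bypassed by $D$. Equality holds for two-way networks.
\item[$(iv)$] For unit lengths, $\beta(G)\leq n-1$, and this bound is attained for every $n\geq2$. For every even $n\geq4$ there is also a unit-length network with $\beta(G)\geq n/2-1$ in which all routes have three links.
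\end{description}
\end{theorem}

\subsection{A Chain of Cuts}

We first extract from an equilibrium a family of cuts that accounts for all of its damage and uses no link too often. The cuts are produced by a greedy search in the manner of Prim's algorithm \cite{Prim}.

\begin{proposition}\label{chain}
Let $\x$ be an equilibrium of a two-terminal network, and put $a_e=\ell_e(x_e)$. There are cuts $\delta_1,\dots,\delta_k$ and links $q_j\in\delta_j$ such that:
\begin{description}
\item[$(i)$] $x(\delta_j)=1$ and $a_{q_j}=\min_{e\in\delta_j}a_e$ for every $j$;
\item[$(ii)$] $\CD(\x)\leq\sum_jt_{q_j}a_{q_j}$;
\item[$(iii)$] $\sum_{j:\,e\in\delta_j}t_{q_j}\leq\beta(G)\,t_e$ for every link $e$.
\end{description}
\end{proposition}

\begin{proof}
The \textit{residual graph} has a forward arc $(v,w)$ for every link $e=(v,w)$, and also a backward arc $(w,v)$ if $x_e>0$. We construct increasing sets $U_i\subset V$ with two properties: no backward arc leaves $U_i$, and every vertex of $U_i$ is reachable from $s$ by a residual path inside $U_i$. Since no route enters $s$, we may start with $U_1=\{s\}$.

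Suppose that $r\notin U_i$. Let $W_i$ be the set of vertices from which $r$ is reachable by a residual path avoiding $U_i$, and put $S_i=V\setminus W_i\supset U_i$. Every residual arc from $S_i$ to $W_i$ starts in $U_i$, since otherwise its tail would belong to $W_i$. Such an arc is therefore not backward. Hence no loaded link goes from $W_i$ to $S_i$, and $x(\delta(S_i))=1$.

Choose $q_i\in\delta(S_i)$ with the least value of $a$. Its tail lies in $U_i$. Let $U_{i+1}$ consist of $U_i$, the head of $q_i$, and all vertices reachable from that head by backward arcs. Both properties are preserved. A backward path from the head of $q_i$ to a vertex of $U_{i+1}\setminus U_i$ stays in $U_{i+1}\setminus U_i$, because no backward arc leaves $U_i$. Its reverse consists of forward arcs, so
\begin{equation}\label{layer}
U_{i+1}\setminus U_i\subset W_i.
\end{equation}
The sets $U_i$ grow strictly, and we stop when $r$ is reached.

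Now trace back from $r$. From a vertex of $U_{i+1}\setminus U_i$, return inside this set to the head of $q_i$, and then pass to the tail of $q_i$. Repeating this until $s$ is reached gives a simple residual $s$--$r$ path $Q$. Its forward arcs are some of the $q_i$, in increasing order of index. Keep only these indices, renumber them $1,\dots,k$, and put $\delta_j=\delta(S_j)$. Statement $(i)$ holds by construction.

Let $\pi(v)$ be the directed distance from $s$ to $v$ for the weights $t_ea_e$. Along a forward arc $e$, the function $\pi$ increases by at most $t_ea_e$. Along a backward arc it does not increase, because loaded links lie on shortest routes. Since $\CD(\x)=\pi(r)$, summing along $Q$ proves $(ii)$.

For $(iii)$, note that $W_1\supset\dots\supset W_k$, and put $h(v)=|\{j:v\in W_j\}|$. This function does not decrease along loaded links. By \eqref{layer}, the part of $Q$ after $q_j$ and before the next forward arc lies in $W_j$. If $j<k$, it also lies in $U_{j+1}$. Thus this part has height $j$.

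A link $e=(v,w)$ belongs to $\delta_j$ exactly when $h(v)<j\leq h(w)$. Put $b=h(v)$ and $c=h(w)$. We may assume that $b<c$. Define
$$
h'(u)=\min\{\max\{h(u),b\},c\}-b .
$$
Since $e\in\delta_{b+1}$, we have $v\in U_{b+1}$. So there is a residual path from $s$ to $v$ inside $U_{b+1}$, where $h'=0$. There is also a residual path from $w$ to $r$ inside $W_c$, where $h'=c-b$. Together with $e$, these form a residual $s$--$r$ path $Q'$.

For small $\varepsilon>0$, the vector $(1-2\varepsilon)\x+\varepsilon\chi_Q+\varepsilon\chi_{Q'}$ is a unit flow. Its support $H$ consists of the loaded links and the links of $Q$ and $Q'$. The function $h'$ decreases along none of them. Therefore $H,h',Q,e$ form a staircase with stairs $q_{b+1},\dots,q_c$, which proves $(iii)$.
\end{proof}

\subsection{Steep Laws}

The two propositions of this subsection hold for every route system. It is convenient to allow two degenerate strengths. A link of strength $\infty$ has zero damage. A link of strength $0$ is deleted, together with the routes through it. We require each population with positive demand to keep a route.

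\begin{proposition}\label{limit}
Fix the demands, the lengths, and standard laws $L_e$, and let $\ell_e(u)=L_e(u/p_e)$. Suppose that $\PoC\leq\rho<\infty$ for all strengths in $(0,\infty)$. Then, for strengths in $[0,\infty]$, every equilibrium $\x$ and every distribution $\y$ satisfy $\CD(\x)\leq\rho\,\CD(\y)$.
\end{proposition}

\begin{proof}
Replace the strengths $0$ and $\infty$ by $1/N$ and $N$. Let $B_N$, $\CD_N$ and $\x^N$ be the resulting potential, cumulative damage and equilibrium. Then $B_N(\x^N)\leq B_N(\x)\to B(\x)$.

Let $\x^*$ be a limit point of $\x^N$. Since $\int_0^cL_e(Nu)\,du\to\infty$ for every $c>0$, the vector $\x^*$ vanishes on deleted links. It is therefore a distribution of the degenerate system, and $B(\x^*)\leq B(\x)$. The potential is strictly convex in the loads of the links of finite positive strength, so $\x^*$ and $\x$ agree on these links. It follows that $\liminf\CD_N(\x^N)\geq\CD(\x)$. On the other hand, $\CD_N(\x^N)\leq\rho\,\CD_N(\y)\to\rho\,\CD(\y)$.
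\end{proof}

\begin{proposition}\label{steep}
Suppose that, after some links are deleted, there are distributions $\x,\y$ and numbers $a_e\geq0$, not all zero, such that $\x$ uses only shortest routes for the weights $t_ea_e$, and
\begin{equation}\label{below}
\min\{a_e,1\}\,y_e<x_e\qquad\text{whenever }a_e>0 .
\end{equation}
Then the supremum of $\PoC$ over the common laws $z+z^d$ and all strengths in $(0,\infty)$ is at least
$$
\sum_et_ea_ex_e\Big/\sum_{e:\,a_e>0}t_ey_e .
$$
\end{proposition}

\begin{proof}
The denominator is positive, since $\sum_et_ea_ey_e\geq\sum_et_ea_ex_e>0$. Let $\ell(z)=z+z^d$. On the remaining links, put $p_e=\infty$ if $a_e=0$, and $p_e=x_e/\ell^{-1}(a_e)$ otherwise. Then $\x$ is an equilibrium with cumulative damage $\sum_et_ea_ex_e$.

As $d\to\infty$, we have $\ell^{-1}(a_e)\to\min\{a_e,1\}$. If $a_e>0$, then \eqref{below} shows that $y_e/p_e$ tends to a limit smaller than $1$. Hence $\ell(y_e/p_e)<1$ for large $d$, and $\CD(\y)\leq\sum_{a_e>0}t_ey_e$. Proposition~\ref{limit} finishes the argument.
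\end{proof}

\subsection{The Proof of Theorem \ref{main}}

$(i)$ Put $\alpha=\max_S\PoC(\delta(S))$. Take an equilibrium $\x$ and the cuts of Proposition~\ref{chain}. Let $\bar\x$ be an equilibrium of the parallel network on $\delta_j$. Since $\bar x(\delta_j)=x(\delta_j)=1$, some $f\in\delta_j$ has $\bar x_f>0$ and $\bar x_f\geq x_f$. The cumulative damage of $\bar\x$ is therefore $\ell_f(\bar x_f)\geq a_f\geq a_{q_j}$.

Any distribution $\y$ in $G$ has $y(\delta_j)\geq1$, so it dominates a distribution of this parallel network. Consequently $a_{q_j}\leq\alpha\sum_{e\in\delta_j}y_e\ell_e(y_e)$. Proposition~\ref{chain} now gives
$$
\CD(\x)\leq\sum_jt_{q_j}a_{q_j}
\leq\alpha\sum_ey_e\ell_e(y_e)\sum_{j:\,e\in\delta_j}t_{q_j}
\leq\alpha\,\beta(G)\,\CD(\y).
$$

$(ii)$ Under a common law, $\alpha=1$ by \eqref{jensen}. Hence $\PoC\leq\beta(G)$.

Conversely, take a staircase $H,h,Q,e$ and a unit flow $\mathbf w$ with support $H$. Call a link of $H$ \textit{rising} if $h$ increases along it. No directed cycle in $H$ contains a rising link. So a decomposition of $\mathbf w$ into routes and cycles contains a route $P$ through $e$, and $e$ is the only rising link of $P$.

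Delete the links outside $H$ and fix $\eta\in(0,1)$. Put $T=\sum_jt_{q_j}$, and for $f=(u,v)\in H$ put
$$
a_f=\frac{1-\eta}{t_f}\sum_{h(u)<j\leq h(v)}t_{q_j}.
$$
Then $a_f>0$ exactly on the rising links, and $a_{q_j}=1-\eta$. Every remaining route has weight $(1-\eta)T$. Consider
$$
\x=(1-\eta)\chi_P+\eta\,\mathbf w,\qquad \y=(1-\varepsilon)\x+\varepsilon\chi_Q .
$$
Since $\x$ is positive on $H$, both vectors are unit flows for small $\varepsilon>0$. Removing cycles makes them distributions and does not change the loads of rising links.

On a rising link other than the $q_j$, we have $y_f=(1-\varepsilon)x_f<x_f$. On $q_j$, we have $(1-\eta)y_{q_j}<x_{q_j}$ for small $\varepsilon$. Thus \eqref{below} holds, and Proposition~\ref{steep} gives the lower bound
$$
\frac{(1-\eta)T}{t_e+O(\eta+\varepsilon)} .
$$
Letting $\varepsilon\to0$ and then $\eta\to0$, we obtain $T/t_e$, as required.

$(iii)$ Take a staircase and the route $P$ just constructed. The vertices of $P$ have height $0$ before $e$ and height $k$ after $e$. Let $D$ be the part of $Q$ from its last vertex of height $0$ on $P$ to its first vertex of height $k$ on $P$. Then $D$ is a detour that bypasses $e$ and contains every $q_j$. This proves the inequality.

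Now let $G$ be two-way, and let a detour $D$ with $k$ links bypass $e\in P$. Replacing links by their twins, we may direct $P$ from $s$ to $r$, and $D$ from its earlier end to its later end. Let $Q$ be the route obtained from $P$ by taking the detour, and put $H=P\cup Q$. Give height $0$ to the vertices of $P$ before $e$, height $k$ to those after $e$, and heights $0,1,\dots,k$ to the successive vertices of $D$. Other vertices receive any height. This is a staircase with ratio $t(D)/t_e$.

$(iv)$ A path has at most $n-1$ links, so $\beta(G)\leq n-1$. Equality holds for one link in parallel with a directed path of $n-1$ links.

For the last claim, take the links $(s,u_i)$, $(u_i,v_j)$ and $(v_j,r)$ for $1\leq i,j\leq k$, so that $n=2k+2$. Put $h(u_i)=i-1$ and $h(v_i)=i$, and let $H$ consist of the links along which $h$ does not decrease. Each of them lies on a route in $H$. The undirected path $s,u_1,v_1,u_2,v_2,\dots,u_k,v_k,r$ and the link $e=(u_1,v_k)$ form a staircase of height $k$. \qed

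\section{Several Sources and Targets}

In a network with several populations, each population has its own source and target and may use all directed paths between them. A common law still gives a finite worst price, but its size depends sharply on the number of sources.

\begin{theorem}\label{many}
Suppose that the links have a common law.
\begin{description}
\item[$(i)$] If all populations of a network have the same source, then
$$
\PoC\leq\max\Big\{1,\ \max_{C}\max_{e\in C}\frac{t(C)-t_e}{t_e}\Big\},
$$
where $C$ ranges over undirected cycles. In a two-way network this is the exact supremum over the source, targets, demands, law and strengths.
\item[$(ii)$] There are acyclic networks with $n$ vertices, unit lengths and two populations whose price is $2^{\Omega(n)}$.
\item[$(iii)$] Every route system on $m$ links of unit length has $\PoC\leq m^{m/2+1}$. The supremum over all such systems, demands, laws and strengths is $m^{(1/2+o(1))m}$.
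\end{description}
\end{theorem}

\subsection{Balanced Decompositions}

The upper bounds use sign-compatible decompositions. The parameter $\kappa$ below is a version of the circuit imbalance studied in linear programming (see \cite{ENV}).

\begin{proposition}\label{balanced}
Let $\x,\y$ be distributions under a common law, put $a_e=\ell(x_e/p_e)$, and let $\kappa\geq1$. Suppose that $\y-\x$ is a sum of vectors $\mathbf g$, each of which satisfies $\sum_et_ea_eg_e\geq0$ and
$$
g_e(y_e-x_e)>0,\qquad\sum_{f\neq e}t_f|g_f|\leq\kappa\,t_e|g_e|\qquad\text{whenever }g_e\neq0 .
$$
Then $\CD(\x)\leq\kappa\,\CD(\y)$.
\end{proposition}

\begin{proof}
Put $z_e=x_e/p_e$ and $K_e(u)=p_eF(u/p_e)$. Let $\phi_e$ be the right derivative of $F$ at $z_e$. Since $\ell$ is nondecreasing, $\phi_e\geq a_e$. For $y_e\neq x_e$ define
$$
\omega_e=\frac{\kappa K_e(y_e)-K_e(x_e)}{|y_e-x_e|}.
$$
Then $\kappa\,\CD(\y)-\CD(\x)\geq\sum_{y_e\neq x_e}t_e|y_e-x_e|\,\omega_e$. There is no cancellation in the decomposition. It therefore suffices to fix one summand $\mathbf g$, put $w_e=t_e|g_e|$, and prove that $\sum_{g_e\neq0}w_e\omega_e\geq0$.

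Let $I=\{e:g_e>0\}$, $J=\{e:g_e<0\}$ and $\Phi=\sum_{i\in I}w_i\phi_i$. Convexity gives $\omega_i\geq\kappa\phi_i$ for $i\in I$, so we may assume that $J\neq\emptyset$. The links of $J$ are loaded, and hence
$$
A:=\sum_{i\in I}w_ia_i\geq\sum_{j\in J}w_ja_j>0 .
$$
Choose $i^*\in I$ with the largest $z_i$. Put $J_0=\{j\in J:z_j\leq z_{i^*}\}$ and $J_1=J\setminus J_0$. For $j\in J_0$, convexity gives
$$
\omega_j\geq-\phi_j\geq-\phi_{i^*}\geq-\Phi/w_{i^*}.
$$

For $j\in J_1$ and $i\in I$, the tangent to $F$ at $z_i\leq z_j$ gives
$$
K_j(y_j)\geq\phi_iy_j-p_jz_i(\phi_i-a_i)\geq a_ix_j-\phi_i(x_j-y_j).
$$
Multiply by $w_ia_j/A$ and sum over $i\in I$. The multipliers add up to at most $w(I)/w_j\leq\kappa$, so
$$
\kappa K_j(y_j)\geq a_jx_j-\frac{a_j\Phi}{A}(x_j-y_j).
$$
Thus $\omega_j\geq-a_j\Phi/A$, and $\sum_{j\in J_1}w_j\omega_j\geq-\Phi$.

If $J_1$ is empty, the required sum is at least $\Phi(\kappa-w(J_0)/w_{i^*})\geq0$. Otherwise it is at least $\Phi(\kappa-1-w(J_0)/w_{i^*})$. This is also nonnegative, because for any $j\in J_1$,
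\[
1+\frac{w(J_0)}{w_{i^*}}\leq\frac{\max\{w_{i^*},w_j\}+w(J_0)}{\min\{w_{i^*},w_j\}}\leq\kappa .\qedhere
\]
\end{proof}

\subsection{The Proof of Theorem \ref{many}}

$(i)$ Let $\x$ be an equilibrium and $\y$ a distribution. The circulation $\y-\x$ is a sum, without cancellation, of positive multiples of signed cycle vectors $\mathbf g$. Let $\pi$ be the distance from the common source for the weights $t_ea_e$. For a link $e=(v,w)$ on such a cycle, $t_ea_e\geq\pi(w)-\pi(v)$. Equality holds if $g_e<0$, since then $x_e>0$. Hence $\sum_et_ea_eg_e\geq0$, and Proposition~\ref{balanced} applies.

For exactness in a two-way network, place the source and the target at the ends of $e\in C$. Then $C\setminus\{e\}$ is a detour that bypasses $e$, and Theorem~\ref{main} applies.

$(ii)$ We adapt the Fibonacci construction of Lin, Roughgarden, Tardos and Walkover \cite{LRTW}. Let $N\geq4$ be even. Take vertex-disjoint links $e_j=(u_j,v_j)$ for $1\leq j\leq N$, and further vertices $s_1,s_2,u_{N+1}$. Add the \textit{connectors} $(v_j,u_{j+1})$ and $(v_j,u_{j+2})$ whenever their heads exist. For $i=1,2$, also add connectors from $s_i$ to $u_i$ and to every $u_j$ with $2\leq j\leq N$ and $j\not\equiv i\pmod2$. Population $1$ travels from $s_1$ to $u_{N+1}$, and population $2$ from $s_2$ to $v_N$. The network is acyclic and has $2N+3$ vertices.

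Give weight $0$ to the connectors and weight $a_j$ to $e_j$, where
$$
a_1=\tfrac12,\qquad a_j=a_{j-1}+a_{j-3}+a_{j-5}+\cdots\quad(j\geq2),
$$
and the sum runs over positive indices. Then $a_j=a_{j-1}+a_{j-2}$ for $j\geq4$, so $a_N$ grows exponentially.

Let $M_i$ be the route of population $i$ through $e_i,e_{i+2},\dots$. For $2\leq j\leq N$ with $j\not\equiv i$, let $A_j$ be its route through $e_j,e_{j+1},e_{j+3},\dots$. To check that these routes are shortest, define
$$
\pi_i(s_i)=0,\qquad
\pi_i(u_j)=\begin{cases}a_{j-2}+a_{j-4}+\cdots,&j\equiv i,\\0,&j\not\equiv i,\end{cases}
\qquad\pi_i(v_j)=\pi_i(u_j)+a_j .
$$
This function does not increase along any connector reachable from $s_i$. It is constant along the connectors of the listed routes of population $i$, as required.

Let $\x$ put one unit on $M_1$ and one unit on each $A_j$. This defines the demands, whose total is $N$, and loads every $e_j$. Obtain $\y$ by moving $\varepsilon2^{-j}$ from each $A_j$ to the route $M_i$ of the same population. For $j\geq2$, the load of $e_j$ changes by at most $\varepsilon(-2^{-j}+\sum_{j<l\leq N}2^{-l})<0$. Since $a_1<1$, condition \eqref{below} holds for small $\varepsilon$. Proposition~\ref{steep} gives a supremum of at least $a_N/N^2$.

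$(iii)$ Let $\x$ be an equilibrium and $\y$ a distribution. Write $\chi_R$ for the incidence vector of a route $R$. Let $\Delta$ be the matrix with columns $\chi_{R'}-\chi_R$, where $R$ is used by a population at $\x$ and $R'$ is any route of that population. Each column has nonnegative inner product with $(a_e)$, and $\y-\x=\Delta\xi^0$ for some $\xi^0\geq0$.

Let $\Sigma$ have one column for each link with $y_e\neq x_e$, namely the $e$-th unit vector multiplied by the sign of $y_e-x_e$. Put $\sigma^0_e=|y_e-x_e|$ on these links. Then $(\xi^0,\sigma^0)$ belongs to the cone
$$
\{(\xi,\sigma)\geq0:\ \Delta\xi=\Sigma\sigma\},
$$
and is a sum of vectors on its extreme rays. Such a vector has minimal support in the kernel of $[\Delta,-\Sigma]$. This matrix has $m$ rows and entries in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, the vector is proportional to an integer vector with entries at most $m^{m/2}$. The corresponding vectors $\mathbf g=\Sigma\sigma=\Delta\xi$ satisfy Proposition~\ref{balanced} with $\kappa=m^{m/2+1}$.

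For the lower bound we use a theorem of Alon and V\~u \cite{AV}: \textit{the largest absolute value of an entry in the inverse of an invertible $N\times N$ matrix with entries in $\{0,1\}$ is $N^{(1/2+o(1))N}$}. Take an extremal matrix $M$ with $N=m-1$. Let $\mathbf v=M^{-1}\mathbf b$, with $\mathbf b$ a coordinate vector, be the column containing that entry. The kernel of $[M,-\mathbf b]$ is spanned by $(\mathbf v,1)$.

Remove the columns where $\mathbf v$ vanishes, negate those where it is negative, and remove zero rows. The resulting matrix has entries in $\{0,\pm1\}$, has no zero column, and has a kernel spanned by a positive vector $\mathbf a$. Normalize its last coordinate to $a_q=1/2$. Its largest coordinate is then $a_e=m^{(1/2+o(1))m}$.

Regard the columns as links. Every row has entries of both signs. For each row create a population of demand $2$ with two routes, formed by the positive and by the negative entries. Add a population of demand $\Lambda$ whose only route is $\{e\}$. Let $\x$ split each row population equally. It loads every link and uses only shortest routes for $\mathbf a$.

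The row space is $\mathbf a^\perp$, so it contains a vector $\mathbf g$ with $g_f<0$ for all $f\neq q$. For small $\varepsilon>0$, the vector $\y=\x+\varepsilon\mathbf g$ is a distribution satisfying \eqref{below}. As $\Lambda\to\infty$, the bound of Proposition~\ref{steep} tends to $a_e$. Unused links can be added to bring the total to $m$. \qed

\section{Dafermos's Problem for Arbitrary Strengths}

Dafermos asked which cost functions make the equilibrium of a given network optimal (see \cite{DS} and the discussion in \cite{BKS}). Two sufficient conditions hold regardless of strengths. One is her own: monomials of a common degree, in any network. The other is a common law on parallel links. The latter extends to matroids through Fujishige's lexicographically optimal base \cite{F80}. Related characterizations concern simultaneous minimizers \cite{SU}, immunity to Braess's paradox \cite{FGHPZ}, and demand-independent tolls \cite{CKS}. We show that, for standard laws, these two mechanisms account for every example that is insensitive to strengths and demands.

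Fix a route system, and let link $e$ have damage $L_e(x_e/p_e)$ for its own standard law $L_e$. The lengths are absorbed into the laws.

\begin{definition}[Exchanges]
Two distinct routes $R,R'$ of a population are \textit{adjacent} if, for some positive link weights, they are its only shortest routes. Their symmetric difference is called an \textit{exchange}. A \textit{component} is a connected component of the hypergraph formed by the exchanges of all populations. Links in no exchange are left out.
\end{definition}

\begin{theorem}\label{dafermos}
For standard laws $L_e$, one has $\PoC=1$ for all strengths and all demands if and only if every component satisfies one of the following conditions, with constants $c_e>0$:
\begin{description}
\item[$(i)$] all its exchanges have two links, and $L_e(z)=L(c_ez)$ on the component for one standard law $L$;
\item[$(ii)$] $L_e(z)=c_ez^d$ on the component for one real number $d\geq1$.
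\end{description}
\end{theorem}

\begin{proof}
For $a\geq0$ and $z=L_e^{-1}(a)$, put $\varphi_e(a)=a+zL_e'(z)$. This is the marginal damage of link $e$ when its damage is $a$, whatever its strength. The function $\varphi_e$ is continuous and strictly increasing, $\varphi_e(0)=0$, and
$$
\frac{d}{da}\log L_e^{-1}(a)=\frac1{\varphi_e(a)-a}\qquad(a>0).
$$
Hence $\varphi_e=\varphi_f$ exactly when $L_e(z)=L_f(cz)$ for some $c>0$. Similarly, $\varphi_e(a)=(d+1)a$ exactly when $L_e(z)=cz^d$.

\textit{Sufficiency.} Let $a_e$ be the link damages at an equilibrium, and let $R$ be a route used by some population. Its links have positive damage, so it properly contains no other route of that population. Therefore $\chi_R$ is a vertex of the polyhedron $\mathrm{conv}\{\chi_{R'}\}+\mathbb R^E_+$, where $R'$ ranges over the routes of the population.

A bounded edge of this polyhedron is exposed by positive weights, so its ends are adjacent routes. If $R'$ is adjacent to $R$, then $a(R\setminus R')\leq a(R'\setminus R)$. This implies
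$$
\sum_{e\in R\setminus R'}\varphi_e(a_e)\leq\sum_{e\in R'\setminus R}\varphi_e(a_e).
$$
Indeed, in case $(i)$ each side has one term and the increasing functions $\varphi_e$ coincide. In case $(ii)$ they coincide and are linear. The unbounded edges have nonnegative directions. So the linear function with coefficients $\varphi_e(a_e)$ decreases along no edge leaving $\chi_R$, and is minimal at $\chi_R$. The distribution is thus an equilibrium for the marginal damages, and hence optimal.

\textit{Necessity.} Let $R,R'$ be adjacent. The sets $A=R\setminus R'$ and $A'=R'\setminus R$ are nonempty. Let $\mathcal U$ be the set of positive weight vectors for which $R,R'$ are the only shortest routes of their population. It is a nonempty, relatively open cone in the hyperplane $a(A)=a(A')$.

Take $\mathbf a\in\mathcal U$. Give demand $1$ to this population and demand $0$ to the others, and delete the links outside $R\cup R'$. Then $\x=(\chi_R+\chi_{R'})/2$ is an equilibrium for the strengths $p_e=x_e/L_e^{-1}(a_e)$. By Proposition~\ref{limit}, it is optimal. Differentiating along $\chi_R-\chi_{R'}$ gives
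\begin{equation}\label{functional}
\sum_{e\in A}\varphi_e(a_e)=\sum_{e\in A'}\varphi_e(a_e)\qquad(\mathbf a\in\mathcal U).
\end{equation}
If the exchange has two links, their functions $\varphi_e$ coincide, because $\mathcal U$ is a cone.

Suppose that it has at least three links. Fix $\mathbf a\in\mathcal U$, put $\sigma_e=1$ on $A$ and $\sigma_e=-1$ on $A'$, and define
$$
\psi_e(u)=\sigma_e\big[\varphi_e(a_e+\sigma_eu)-\varphi_e(a_e)\big].
$$
By \eqref{functional}, $\sum_e\psi_e(u_e)=0$ for all small $u_e$ with $\sum_eu_e=0$. For distinct links $e,f,g$, this gives $\psi_e(u)=-\psi_g(-u)=\psi_f(u)$. So near zero all these functions equal one odd function $\psi$. Using three nonzero coordinates gives $\psi(u)+\psi(v)=\psi(u+v)$. By continuity, $\psi$ is linear near zero.

Thus the functions $\varphi_e$ are affine near the points $a_e$, with a common slope. The same argument applies to every positive multiple of $\mathbf a$. Each $\varphi_e$ is therefore locally affine on $(0,\infty)$, and hence affine. Since $\varphi_e(0)=0$, they all equal one linear function.

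By connectivity, the functions $\varphi_e$ coincide on every component. They are linear there if some exchange has more than two links. This gives $(i)$ or $(ii)$.
\end{proof}

\section{Conclusion}

A common damage law makes the equilibrium optimal on parallel links of equal length. In a general two-terminal network it makes each cut, viewed as a parallel network, optimal. The largest loss that can arise from combining these cuts is exactly the staircase number. For two-way networks of unit length, this is the number of links in the longest detour. With several sources the worst price remains finite for each route system, but it can be far larger. For standard laws, optimality at all strengths and demands requires, on each component, either monomials of one degree or a common law with two-link exchanges.

The suprema in Theorems~\ref{main} and~\ref{many} range over laws, and our constructions approach them with steep polynomials. For a known law of low degree, the bounds of \cite{R03,Benita} can be much smaller. We have not determined the exact worst price when both the network and the law are fixed, nor for an individual network with several sources. All results concern the mathematical model and make no claim about its biological accuracy.

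\section*{Data availability}
No data were used in this work.

\end{document}
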